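# Worst-Case Exposure Laws for Causal Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal influence maximization scores a seed set by evaluating concave responses at expected exposure counts, which discards the dependence between activations. We ask exactly how much these first moments can hide. On any independent cascade network whose single-node expected spreads are at most $\chi$, every non-seed exposure count is dominated in convex order by an explicit compound Poisson law with the same mean. This law is built from a subcritical Poisson branching process conditioned on long survival, and the comparison is optimal for every $\chi>1$ and every mean. For beneficial responses, the worst-case ratio of true to surrogate welfare is therefore an explicit constant $\gamma(\chi)$, which tends to $1-1/e$ as $\chi\downarrow1$ and is asymptotic to $2/\chi^2$ as $\chi\to\infty$. The same constant is the worst-case approximation ratio of the surrogate's maximizer. The comparison also gives simulation bounds that are free of the network's size and depth, and an optimal form of the Aizenman–Newman bounds on percolation cluster sizes.

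## 1 Introduction

The value of a network intervention often depends on how many of each person's contacts it reaches. Cao et al. (2026) model this dependence through concave exposure responses. Their method, CIM, selects seeds with a surrogate in which each exposure count is replaced by its expectation. They prove an $O(\varepsilon^2)$ error bound as the edge probabilities vanish on a fixed graph, with a constant that counts simple paths.

Consider a user who benefits once any of her contacts shares a correction, and suppose that one contact does so on average. The surrogate records her full benefit. If her contacts act independently, she receives it with probability at least $1-1/e$. In a cascade, however, her contacts may be reached together or not at all. Which exposure distribution is worst for her, among all those that a cascade can produce?

We answer this question in terms of one further first moment: the largest expected spread $\chi$ of a single node. No condition on degrees, cycles or edge probabilities is needed. A single law is worst for all concave responses at once. It arises when the user's contacts form the remote generations of many branching cascades.

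The paper makes three contributions. First, we identify this law and prove its optimality (Theorems 4.1 and 4.2). A special case shows that the Borel distribution is extremal among percolation cluster sizes with a given susceptibility (Corollary 4.3). Second, we determine the surrogate's exact worst-case relative error and the exact worst-case variance of an exposure (Theorem 4.4, Corollary 4.5). Third, we determine how much welfare can be lost by maximizing the surrogate (Theorem 4.6).

## 2 Related Work

**Concave functions of expected counts.** A sum of independent Bernoulli variables is dominated in convex order by the Poisson law with the same mean, a consequence of Hoeffding (1956). Barman et al. (2021) use this fact to obtain tight ratios for concave coverage. Our main theorem extends it to cascades and recovers it as $\chi\downarrow1$. The closest result for cascades is Theorem 4.3 of Cao et al. (2026), which bounds the surrogate error by response curvature times a second factorial moment. We find the exact worst case of both that moment and the error itself.

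**Fluctuations of cascades.** For diffusions of at most $\tau$ steps, Sadeh et al. (2020) bound the variance of the reach by $\tau$ times its mean times the largest single-node influence. Spaeh et al. (2026) prove a corresponding exponential tail bound for independent cascades. Their arguments proceed through diffusion steps, and in steady state $\tau$ can be of the order of the number of nodes. Our bounds replace $\tau$ by a multiple of $\chi$ and cover every convex function. The earlier bounds remain better when $\tau\ll\chi$.

**Percolation.** For a cluster $C$ in a transitive graph with $\mathbb E|C|=\chi$, the tree-graph inequalities of Aizenman and Newman (1984) give $\mathbb E|C|^j\le(2j-3)!!\,\chi^{2j-1}$ and an exponential tail with rate $1/(2\chi^2)$. Hutchcroft (2020) and Vanneuville (2023) obtain volume tails by comparing different edge parameters. Welfare requires lower bounds on concave functions of the number of cluster vertices in an arbitrary set. We know of no earlier optimal comparison in terms of $\chi$ for all such functions, even for the whole cluster.

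**Tools.** We use the inequality of Harris (1960) and the classical fact that negative quadrant dependence reduces a sum in convex order (Lehmann, 1966; Tchen, 1980). Lemma C.1(c) is a compound Poisson version of a convolution inequality of Komisarski and Rajba (2018). The branching-process limits below go back to Kolmogorov and Yaglom (see Athreya and Ney, 1972); we prove the facts about them that we need.

## 3 Problem Formulation

### 3.1 Independent cascades

A *network* is a finite directed graph $G=(V,E)$ whose edges are live independently, with arbitrary probabilities (Kempe et al., 2003). A seed set $S$ activates the set $\mathrm{Reach}(S)$ of nodes reachable from it along live edges, including $S$ itself. Write $\sigma(S)=\mathbb E|\mathrm{Reach}(S)|$.

For $\chi>1$, let $\mathcal G_\chi$ be the class of networks with
$$\sigma(\{v\})\le\chi\qquad\text{for every }v\in V.$$
Every network belongs to some $\mathcal G_\chi$, and each class is closed under deleting nodes. For a source set $A\subseteq V$, the *non-seed exposure* is
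$$U=|(\mathrm{Reach}(S)\setminus S)\cap A|.$$

### 3.2 Welfare and the expected-exposure surrogate

We use the zero-baseline outcome model of Cao et al. (2026). Node $i$ has a coefficient $\alpha_i$, prescribed source sets $N_i^\pm\subseteq V\setminus\{i\}$, and nondecreasing concave responses $f_i^\pm$ with $f_i^\pm(0)=0$. Responses are interpolated linearly between integers. Put
$$K_i^\pm(S)=|\mathrm{Reach}(S)\cap N_i^\pm|,\qquad k_i^\pm(S)=\mathbb EK_i^\pm(S),\qquad q_i(S)=\mathbb P(i\in\mathrm{Reach}(S)).$$
Welfare and its surrogate are
$$F(S)=\sum_i\Bigl(\alpha_iq_i(S)+\mathbb Ef_i^+(K_i^+(S))-\mathbb Ef_i^-(K_i^-(S))\Bigr),$$
$$\widetilde F(S)=\sum_i\alpha_iq_i(S)+\widetilde F^+(S)-\widetilde F^-(S),\qquad \widetilde F^\pm(S)=\sum_if_i^\pm(k_i^\pm(S)).$$
Seeds are chosen subject to $|S|\le K$. We call the model *beneficial* if $\alpha_i\ge0$ and $f_i^-\equiv0$ for all $i$.

**Example: a shared relay.** A seed reaches a relay with probability $1/d$, where $d\ge2$, and the relay surely activates $d$ contacts of a user. Her response is $\min(k,1)$. The surrogate gives $1$, her expected outcome is $1/d$, and the network lies in $\mathcal G_{d+1}$. This suggests a worst-case ratio of order $1/\chi$. The true order turns out to be $1/\chi^2$.

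### 3.3 The comparison laws

Write $X\le_{\rm cx}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi$. For a finite measure $\rho$ on $\mathbb Z_{\ge0}$ with mass $|\rho|$, let
$$\mathrm{CP}(\rho)=e^{-|\rho|}\sum_{j\ge0}\rho^{*j}/j!$$
be the compound Poisson law with jump measure $\rho$.

Set $r=1-1/\chi$. Let $(Z_j)$ be a branching process with $Z_0=1$ and Poisson$(r)$ offspring. Let $\nu_k$ be the law of $T_k=\sum_{j\ge k}Z_j$, which has mean $\chi r^k$. The total progeny $T_0$ has the Borel distribution with mean $\chi$.

Define laws $Q_\theta$ for $\theta\in[0,1]$ by setting $Q_0=\delta_0$ and $Q_{r^k}=\nu_k$, and interpolating linearly in $\theta$ between consecutive powers of $r$. Thus $Q_\theta$ has mean $\chi\theta$. For $0\le m\le x$, put
$$L(m,x)=\frac x\chi\,Q_{m/x},\qquad L(0,0)=0.$$
Finally, define
$$\Lambda(\{j\})=\lim_{k\to\infty}\frac{\nu_k(\{j\})}{\chi r^k}\quad(j\ge1),\qquad \Pi_\mu\sim\mathrm{CP}(\mu\Lambda).$$
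Lemma C.3 shows that the limit exists, that $\mathbb E\Pi_\mu=\mu$, and that $\Lambda$ has mass
$$\lambda(\chi)=\lim_{k\to\infty}\frac{s_k}{\chi r^k},\qquad s_0=1,\quad s_{k+1}=1-e^{-rs_k}.\tag{1}$$
Here $s_k=\mathbb P(Z_k>0)$, so $\chi\lambda(\chi)$ is Kolmogorov's constant. A jump of $\Pi_\mu$ is the total progeny of a population drawn from the Yaglom limit of $Z_k$ given $Z_k>0$.

## 4 Framework and theoretical analysis

The analysis has three parts: (i) the worst-case law of one exposure, (ii) the resulting error in welfare evaluation, and (iii) the resulting loss in seed selection. All proofs are in Appendix C.

### 4.1 The worst-case exposure law

**Theorem 4.1 (Exposure comparison).** *Let $G\in\mathcal G_\chi$ and $S,A\subseteq V$. Put $\mu=\mathbb EU$ and $x=\sigma(S)-|S|$. Then*
$$U\ \le_{\rm cx}\ \mathrm{CP}\bigl(L(\mu,x)\bigr)\ \le_{\rm cx}\ \Pi_\mu.$$

The usual coupling of a cascade with a branching process ignores collisions between paths and so increases the mean. It therefore gives no lower bound on concave responses. Our proof keeps the mean exact. It tracks the expected number of sources reached together with the expected number of all nodes reached, and shows that collisions create negative dependence between successive parts of the cascade.

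**Theorem 4.2 (Optimality).** *Fix $\chi>1$, $\mu>0$ and $\varepsilon>0$. Each of the following holds along some sequence of seed sets, source sets and directed forests in $\mathcal G_\chi$ with all edge probabilities at most $\varepsilon$.*

*(a) $\mathbb EU=\mu$, and $U\to\Pi_\mu$ in law.*

*(b) For a prescribed $x\ge\mu$, we have $\mathbb EU\to\mu$, $\sigma(S)-|S|\to x$, and $U\to\mathrm{CP}(L(\mu,x))$ in law.*

*In particular, for every convex $\varphi$,*
$$\sup\{\mathbb E\varphi(U):G\in\mathcal G_\chi,\ S,A\subseteq V,\ \mathbb EU=\mu\}=\mathbb E\varphi(\Pi_\mu).\tag{2}$$

Once $\chi$ is given, small edge probabilities thus provide no further protection. This is consistent with the $O(\varepsilon^2)$ rate of Cao et al., for which the graph and budget are fixed.

The single-source form of the comparison applies to ordinary percolation.

**Corollary 4.3 (Percolation clusters).** *Let $C$ be the cluster of a vertex in Bernoulli bond percolation on a locally finite transitive graph, with $\chi=\mathbb E|C|\in(1,\infty)$. Then $|C|\le_{\rm cx}T_0$. In particular,*
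$$\mathbb E|C|^3\le3\chi^5-2\chi^4,\qquad \mathbb P(|C|\ge n)\le\frac{\chi}{\chi-1}e^{-In},\qquad I=\sum_{j\ge2}\frac1{j\chi^j}.$$

The tree-graph bounds give $3\chi^5$ and the first term of $I$. On regular trees of growing degree with susceptibility $\chi$, the cluster size converges in law to $T_0$. Hence the Borel moments are the best possible moment bounds in terms of $\chi$.

### 4.2 Welfare evaluation

Define
$$\gamma(\chi)=\mathbb P(\Pi_1>0)=1-e^{-\lambda(\chi)}.$$

**Theorem 4.4 (Exact structural error).** *Let $G\in\mathcal G_\chi$ and $\gamma=\gamma(\chi)$. For every response $f$, every integer $t\ge0$, and every non-seed exposure $U$ with mean $\mu$,*
$$\gamma f(t+\mu)\le\mathbb Ef(t+\Pi_\mu)\le\mathbb Ef(t+U)\le f(t+\mu).\tag{3}$$
*Consequently, for every seed set $S$,*
$$-(1-\gamma)\widetilde F^+(S)\le F(S)-\widetilde F(S)\le(1-\gamma)\widetilde F^-(S),\tag{4}$$
*and beneficial models satisfy $\gamma\widetilde F\le F\le\widetilde F$. None of these occurrences of $\gamma$ can be increased. Moreover,*
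$$\frac{2}{\chi(\chi+1+\frac13\log\chi)}\le\lambda(\chi)\le\frac2{\chi(\chi+1)}.\tag{5}$$

By (5), $\gamma\to1-1/e$ as $\chi\downarrow1$, and $\gamma\sim2/\chi^2$ as $\chi\to\infty$. For a particular response, the middle inequality of (3) is the best lower bound available from $(t,\mu,\chi)$.

**Corollary 4.5 (Moments and simulation).** *In the setting of Theorem 4.1,*
$$\operatorname{Var}U\le(2\chi^2-\chi)\mu,\qquad \mathbb E[U(U-1)]\le\mu^2+(\chi-1)(2\chi+1)\mu,$$
*and both bounds are optimal. The average $\widehat\mu$ of $R$ independent copies of $U$ satisfies, for $t>0$,*
$$\mathbb P\left(|\widehat\mu-\mu|>2\chi\sqrt{\frac{\mu t}R}+\frac{2\chi^2t}R\right)\le2e^{-t}.$$

Subadditivity of spread gives $\mu\le K(\chi-1)$, so $\mathbb E[U(U-1)]\le K(K+2\chi+1)(\chi-1)^2$. If out-degrees are at most $d$ and edge probabilities are at most $\varepsilon<1/d$, one may take $\chi=1/(1-\varepsilon d)$. This recovers the second-order rate with no path counts in the constant.

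### 4.3 Seed selection

**Theorem 4.6 (Loss from optimizing the surrogate).** *Consider beneficial models on networks in $\mathcal G_\chi$, with all maxima taken over $|S|\le K$.*

*(a) If $\widetilde F(\widehat S)\ge\beta\max\widetilde F$ for some $\beta\in(0,1]$, then $F(\widehat S)\ge\beta\gamma(\chi)\max F$. Greedy selection on $\widetilde F$ achieves $\beta=1-1/e$.*

*(b) The infimum of $F(\widehat S)/\max F$, over instances in which $\widehat S$ uniquely maximizes $\widetilde F$ and $\max F>0$, equals $\gamma(\chi)$.*

*(c) Already for $K=1$, this infimum is at most $2/(\chi(\chi-1))$.*

Greedy selection is exact when $K=1$. Its worst-case ratio on the surrogate is therefore $\Theta(\chi^{-2})$, even with known responses and exact expectations. By contrast, greedy selection on $F$ itself guarantees $1-1/e$ for every $\chi$.

## 5 Numerical illustration

The table evaluates the constants using the recursion (1). No cascade simulations are involved.

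| $\chi$ | $\downarrow1$ | 1.1 | 1.5 | 2 | 5 |
|---|---|---|---|---|---|
| $\lambda(\chi)$ | 1 | 0.865 | 0.529 | 0.328 | 0.064 |
| Welfare ratio $\gamma(\chi)$ | 0.632 | 0.579 | 0.411 | 0.279 | 0.062 |
| Variance-to-mean ratio $2\chi^2-\chi$ | 1 | 1.32 | 3 | 6 | 45 |

For instance, if no node activates more than one other node in expectation, a maximizer of the surrogate in a beneficial model secures at least 27.9% of optimal welfare. On some such networks it secures less than 28%.

## 6 Conclusion

Expected exposures and the largest single-node spread determine an exact worst case for every concave exposure response. That worst case is one compound Poisson law, generated by the remote generations of a Poisson branching process. It fixes the accuracy of the expected-exposure surrogate, bounds the cost of simulating it, and gives the welfare lost by maximizing it.

## References

- Aizenman, M. and Newman, C. M. (1984). Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.* 36.
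- Athreya, K. B. and Ney, P. E. (1972). *Branching Processes*. Springer.
- Barman, S., Fawzi, O., and Fermé, P. (2021). Tight approximation guarantees for concave coverage problems. *STACS*. arXiv:2010.00970.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cao, R., Yan, Z., Wang, Z., Su, X., and Zhang, Z. (2026). Causal influence maximization with steady-state guarantees. arXiv:2603.11761.
- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
- Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27.
- Hutchcroft, T. (2020). New critical exponent inequalities for percolation and the random cluster model. *Probab. Math. Phys.* 1.
- Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. *KDD*.
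- Komisarski, A. and Rajba, T. (2018). Muirhead inequality for convex orders and a problem of I. Raşa on Bernstein polynomials. *J. Math. Anal. Appl.* 458.
- Lehmann, E. L. (1966). Some concepts of dependence. *Ann. Math. Statist.* 37.
- Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14.
- Sadeh, G., Cohen, E., and Kaplan, H. (2020). Sample complexity bounds for influence maximization. *ITCS*. arXiv:1907.13301.
- Spaeh, F., Haris, T., Ene, A., and Nguyen, H. L. (2026). Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241.
- Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Ann. Probab.* 8.
- Vanneuville, H. (2023). Exponential decay of the volume for Bernoulli percolation: a proof via stochastic comparison. arXiv:2304.12110.

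## A Notation

Measures live on $\mathbb Z_{\ge0}$, and $\rho(\varphi)=\sum_n\varphi(n)\rho(\{n\})$. We write $\le_{\rm st}$ for stochastic order and $\Delta\varphi(n)=\varphi(n+1)-\varphi(n)$. Let $\mathcal L$ be the set of functions with $\varphi(0)=0$ and bounded increments.

For finite measures with finite first moments, write $\rho\preceq\rho'$ if $\rho(\varphi)\le\rho'(\varphi)$ for all convex $\varphi\in\mathcal L$. This relation ignores mass at zero and is preserved by nonnegative linear combinations. For probability laws it is the convex order, since every convex function on $\mathbb Z_{\ge0}$ is an affine function plus a nonnegative combination of the functions $(n-j)_+$. In that case it is also preserved by convolution.

## B Limitations

The results concern independent edges and known responses; the statistical error from learning responses is not analyzed. The bounds are worst cases over $\mathcal G_\chi$ and can be conservative on a particular network, especially when $\chi$ is large. The examples approaching $\gamma(\chi)$ use growing budgets. For greedy selection, we determine the worst-case ratio only up to an absolute constant factor.

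## C Proofs

### C.1 Preliminaries: compound Poisson laws

**Lemma C.1.**

*(a) If $\rho\preceq\rho'$, then $\mathrm{CP}(\rho)\preceq\mathrm{CP}(\rho')$.*

*(b) Every probability law $\rho$ with finite mean satisfies $\rho\preceq\mathrm{CP}(\rho)$.*

*(c) Let $\rho_0\le_{\rm st}\rho_1$ be probability laws with finite means, and let $c\ge0$. Put $P_t=\mathrm{CP}\bigl(c((1-t)\rho_0+t\rho_1)\bigr)$. Then $P_t\preceq(1-t)P_0+tP_1$ for $t\in[0,1]$.*

*Proof.* (a) Adding mass at zero does not change a compound Poisson law, so we may assume that the two masses are equal and positive. The normalized laws are then convex ordered, as are their convolution powers. Average over the Poisson number of jumps.

(b) Let $W_j$ be a sum of $j$ independent variables with law $\rho$. The summands are nonnegative, so for convex $\varphi$ the increments of $j\mapsto\mathbb E\varphi(W_j)$ are nondecreasing. Apply Jensen's inequality to a Poisson$(1)$ index.

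(c) The series defining $P_t$ converges in the submultiplicative norm $\sum_n(1+n)|\rho(\{n\})|$. Termwise differentiation gives
$$P_t'=c(\rho_1-\rho_0)*P_t.\tag{6}$$
We have $\rho_1-\rho_0=(\delta_1-\delta_0)*\zeta$, where $\zeta(\{n\})=\rho_1((n,\infty))-\rho_0((n,\infty))\ge0$. Hence, for convex $\varphi\in\mathcal L$,
$$P_t''(\varphi)=c^2(\zeta*\zeta*P_t)(\Delta^2\varphi)\ge0.\qquad\square$$

### C.2 Properties of the comparison laws

The branching property gives $\nu_0=\delta_1*\nu_1$ and $\nu_{k+1}=\mathrm{CP}(r\nu_k)$. Since $T_{k+1}\le T_k$, we also have $\nu_{k+1}\le_{\rm st}\nu_k$. Write $k(u)=k$ for $u\in(r^{k+1},r^k]$.

**Lemma C.2 (Slope representation).** *There are probability laws $\nu_1=\omega_0\le_{\rm st}\omega_1\le_{\rm st}\cdots$, converging to a law $\omega_\infty$ with mean $(\chi-1)(2\chi+1)/2$, such that*
$$Q_\theta(\varphi)=\chi\int_0^\theta\omega_{k(u)}(\Delta\varphi)\,du\qquad(\varphi\in\mathcal L).\tag{7}$$

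*Proof.* Define
$$\eta_k=\int_0^1\mathrm{CP}\bigl(r((1-t)\nu_{k+1}+t\nu_k)\bigr)\,dt,\qquad \omega_0=\nu_1,\qquad\omega_{k+1}=\omega_k*\eta_k.$$
Integrating (6) gives $\nu_{k+1}-\nu_{k+2}=r(\nu_k-\nu_{k+1})*\eta_k$. Starting from $\nu_0-\nu_1=(\delta_1-\delta_0)*\nu_1$, induction yields
$$\nu_k-\nu_{k+1}=r^k(\delta_1-\delta_0)*\omega_k.$$
The interval $(r^{k+1},r^k)$ has length $r^k/\chi$, so $Q_\theta(\varphi)$ has slope $\chi\omega_k(\Delta\varphi)$ there. Also $\nu_k(\varphi)\to0$, because $\varphi\in\mathcal L$ and the means tend to zero. This proves (7).

The $\omega_k$ are the laws of partial sums of independent nonnegative variables. The full sum has mean
$$\chi r+\sum_{k\ge0}\frac{r\chi(r^k+r^{k+1})}2=\chi r+\frac{\chi^2r(1+r)}2=\frac{(\chi-1)(2\chi+1)}2.\qquad\square$$

**Lemma C.3.**

*(a) The measure $\Lambda$ exists, and $\nu_k(\varphi)/(\chi r^k)\to\Lambda(\varphi)$ for all $\varphi\in\mathcal L$. It has mass $\lambda(\chi)$, first moment $1$ and second moment $2\chi^2-\chi$. Moreover, $L(m,x)\preceq m\Lambda$.*

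*(b) For finitely many $c_j\ge0$ and $0\le m_j\le x_j$,*
$$\sum_jc_jL(m_j,x_j)\preceq L\Bigl(\sum_jc_jm_j,\sum_jc_jx_j\Bigr).$$

*(c) For $1\le m\le x$ and convex $\varphi\in\mathcal L$, we have $L(m,x)(\varphi)-L(m-1,x)(\varphi)\ge\nu_1(\Delta\varphi)$.*

*(d) For $\theta\in[0,1]$, we have $\mathrm{CP}(rQ_\theta)\preceq Q_{r\theta}$.*

*Proof.* (a) By (7), $\nu_k(\varphi)/(\chi r^k)\to\omega_\infty(\Delta\varphi)$ for every $\varphi\in\mathcal L$. Taking $\varphi=\mathbf 1_{\{j\}}$ gives $\Lambda(\{j\})=\omega_\infty(\{j-1\})-\omega_\infty(\{j\})$. Therefore $\Lambda((n,\infty))=\omega_\infty(\{n\})$, and
$$\Lambda(\varphi)=\omega_\infty(\Delta\varphi).$$
This identity holds for $\varphi\in\mathcal L$ and, by Tonelli's theorem, for $\varphi(n)=n^2$. The choices $\mathbf 1_{\{n\ge1\}}$, $n$ and $n^2$ give the mass and the two moments. For convex $\varphi$ we have $\omega_k(\Delta\varphi)\le\omega_\infty(\Delta\varphi)$, so (7) gives $L(m,x)(\varphi)\le m\Lambda(\varphi)$.

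(b) For convex $\varphi$, the integrand in (7) is nonincreasing in $u$. Thus $\theta\mapsto Q_\theta(\varphi)$ is concave. Apply Jensen's inequality at the points $m_j/x_j$ with weights proportional to $c_jx_j$, omitting terms with $c_jx_j=0$.

(c) By (7), the difference equals $x\int_{(m-1)/x}^{m/x}\omega_{k(u)}(\Delta\varphi)\,du$, which is at least $\omega_0(\Delta\varphi)$.

(d) The case $\theta=0$ is trivial. Otherwise, apply Lemma C.1(c) with $c=r$, $\rho_0=\nu_{k(\theta)+1}$ and $\rho_1=\nu_{k(\theta)}$. $\square$

The next lemma is the only step of the comparison that uses the bound on single-node spread.

**Lemma C.4 (Adding a root).** *If $a\in\{0,1\}$, $1\le x\le\chi$ and $0\le m-a\le x-1$, then*
$$\delta_a*\mathrm{CP}\bigl(L(m-a,x-1)\bigr)\preceq L(m,x).$$

*Proof.* Put $P=\mathrm{CP}(L(m-a,x-1))$. We first show that
$$P\preceq L(m-a,x)\qquad\text{and}\qquad P\le_{\rm st}\nu_1.\tag{8}$$
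Both claims are trivial if $x=1$. Otherwise, set $t=(x-1)/(\chi-1)\le1$ and $\theta=(m-a)/(x-1)$. Then
$$P=\mathrm{CP}(trQ_\theta)\le_{\rm st}\mathrm{CP}(r\nu_0)=\nu_1.$$
Lemma C.1(c) with $\rho_0=\delta_0$, followed by Lemma C.3(d), gives
$$P\preceq t\,\mathrm{CP}(rQ_\theta)\preceq tQ_{r\theta}=L\bigl(m-a,(x-1)/r\bigr).$$
The condition $x\le\chi$ is equivalent to $(x-1)/r\le x$. Add the measure $L(0,x-(x-1)/r)$, which is supported at zero, and apply Lemma C.3(b). This proves (8), and with it the case $a=0$.

For $a=1$ and convex $\varphi\in\mathcal L$, (8) and Lemma C.3(c) give
$$(\delta_1*P)(\varphi)=P(\varphi)+P(\Delta\varphi)\le L(m-1,x)(\varphi)+\nu_1(\Delta\varphi)\le L(m,x)(\varphi).\qquad\square$$

### C.3 Proof of Theorem 4.1

For a node $v$ of a network $H$, let $C_H(v)$ be the set that it reaches. We will show that every $H\in\mathcal G_\chi$ satisfies, for all $v$ and $A$,
$$\operatorname{law}|C_H(v)\cap A|\ \preceq\ L\bigl(\mathbb E|C_H(v)\cap A|,\ \mathbb E|C_H(v)|\bigr).\tag{9}$$

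**Lemma C.5 (Merging cascades).** *Suppose (9) holds in every induced subnetwork of $H$, including $H$. Mark the nodes of $H$ with arbitrary probabilities, independently of one another and of the edges. Let $C$ be the set reached from the marked nodes. Then*
$$\operatorname{law}|C\cap A|\preceq\mathrm{CP}\bigl(L(\mathbb E|C\cap A|,\mathbb E|C|)\bigr).$$

*Proof.* List the nodes as $w_1,\dots,w_n$. Let $C_j$ be the set reached from the marked nodes among $w_1,\dots,w_j$, with $C_0=\varnothing$. Put
$$J_j=|C_j\cap A|,\qquad D_j=J_j-J_{j-1},\qquad m_j=\mathbb ED_j,\qquad x_j=\mathbb E|C_j\setminus C_{j-1}|.$$

*Conditional law of an increment.* For a fixed node set $B$, define $X_j(B)=C_{H-B}(w_j)$ if $w_j$ is marked and lies outside $B$. Otherwise, define $X_j(B)=\varnothing$. This set shrinks as $B$ grows.

The event $\{C_{j-1}=B\}$ depends only on the first $j-1$ marks and the edges with tail in $B$. It is therefore independent of $X_j(B)$. On this event no live edge leaves $B$, so $C_j\setminus C_{j-1}=X_j(B)$.

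By (9) and the homogeneity of $L$,
$$\operatorname{law}|X_j(B)\cap A|\preceq L\bigl(\mathbb E|X_j(B)\cap A|,\mathbb E|X_j(B)|\bigr).$$
Averaging over $B$ and using Lemma C.3(b) gives $\operatorname{law}D_j\preceq L(m_j,x_j)$. Parts (b) and (a) of Lemma C.1 then yield
$$\operatorname{law}D_j\preceq\mathrm{CP}(L(m_j,x_j)).\tag{10}$$

*Negative dependence.* Let $g_t(B)=\mathbb P(|X_j(B)\cap A|>t)$. As functions of the independent marks and edges, $\mathbf 1\{J_{j-1}>s\}$ is nondecreasing and $g_t(C_{j-1})$ is nonincreasing. Harris's inequality states that two such functions have nonpositive covariance. Thus
$$\mathbb P(J_{j-1}>s,D_j>t)=\mathbb E\bigl[\mathbf 1\{J_{j-1}>s\}g_t(C_{j-1})\bigr]\le\mathbb P(J_{j-1}>s)\,\mathbb P(D_j>t).$$
For $\varphi\in\mathcal L$ and integers $a,b\ge0$,
$$\varphi(a+b)=\varphi(a)+\varphi(b)+\sum_{s,t\ge0}\Delta^2\varphi(s+t)\,\mathbf 1\{a>s\}\mathbf 1\{b>t\}.$$
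The coefficients are nonnegative when $\varphi$ is convex. Taking expectations gives
$$\operatorname{law}J_j\preceq\operatorname{law}J_{j-1}*\operatorname{law}D_j.\tag{11}$$

*Summation.* Iterating (11) and inserting (10) gives $\operatorname{law}J_n\preceq\mathrm{CP}(\sum_jL(m_j,x_j))$. Since $\sum_jm_j=\mathbb E|C\cap A|$ and $\sum_jx_j=\mathbb E|C|$, Lemmas C.3(b) and C.1(a) finish the proof. $\square$

*Proof of (9).* Use induction on the number of nodes, the empty network being vacuous. Fix $H\in\mathcal G_\chi$ and a node $v$. Set
$$a=\mathbf 1\{v\in A\},\qquad m=\mathbb E|C_H(v)\cap A|,\qquad x=\mathbb E|C_H(v)|\le\chi.$$
Mark $w\in H-v$ when the edge $(v,w)$ is live. The set reached in $H-v$ from the marked nodes is $C_H(v)\setminus\{v\}$. The induction hypothesis and Lemma C.5 give
$$\operatorname{law}|C_H(v)\cap A|\preceq\delta_a*\mathrm{CP}(L(m-a,x-1)).$$
Lemma C.4 now gives (9). $\square$

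*Proof of Theorem 4.1.* In $G-S$, mark a node when it receives a live edge from $S$. These marks are independent of one another and of the edges of $G-S$, and they reach exactly $\mathrm{Reach}(S)\setminus S$. Lemma C.5 gives the first comparison. Lemmas C.3(a) and C.1(a) give the second. $\square$

### C.4 Proof of Theorem 4.2

Let $\mathcal T_N$ be the complete $N$-ary tree of depth $N$, directed away from the root, with edge probability $r/N$. Every node has spread at most $\sum_{j\ge0}r^j=\chi$. For $k\le N$, let $T_{k,N}$ count the nodes of depth at least $k$ reached from the root. Its mean is
$$m_{k,N}=\sum_{j=k}^Nr^j\longrightarrow\chi r^k.$$
Since Binomial$(N,r/N)$ converges to Poisson$(r)$, the sizes of the first $h$ generations converge jointly in law for each fixed $h$. The later generations have expected total size at most $\chi r^h$, uniformly in $N$. Hence $T_{k,N}\to T_k$ in law.

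Form $G(N,k,b)$ from $N$ disjoint copies of $\mathcal T_N$. Give each copy its own seed, joined to the root by an edge of probability $b/N$. Let $A$ consist of all tree nodes of depth at least $k$. A seed has spread at most $1+b\chi/N$. For bounded $b$ and large $N$, the network therefore lies in $\mathcal G_\chi$ and has all edge probabilities at most $\varepsilon$.

The generating function of $U$ is
$$\mathbb Ez^U=\Bigl(1+\frac bN(\mathbb Ez^{T_{k,N}}-1)\Bigr)^N.$$
If $b=b_N\to b_\infty$, it follows that
$$U\to\mathrm{CP}(b_\infty\nu_k),\qquad\mathbb EU=b_Nm_{k,N},\qquad\sigma(S)-|S|\to b_\infty\chi.$$

For (b), write $L(\mu,x)=b\nu_k+b'\nu_{k+1}$ with $b,b'\ge0$ and $b+b'=x/\chi$. Take the disjoint union of $G(N,k,b)$ and $G(N,k+1,b')$.

For (a), choose $b_N=\mu/m_{k,N}$, so that $\mathbb EU=\mu$. The limit as $N\to\infty$ is $\mathrm{CP}(\mu\nu_k/(\chi r^k))$. Lemma C.3(a), applied to $\varphi(n)=z^n-1$ for $z\in(0,1)$, shows that this law tends to that of $\Pi_\mu$ as $k\to\infty$. Take a diagonal sequence.

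For (2), subtract an affine minorant from $\varphi$ and apply Fatou's lemma along this sequence. Theorem 4.1 supplies the opposite inequality. $\square$

### C.5 Proof of Corollary 4.3

In a finite induced subgraph, replace each edge by two independent directed edges with the same probability. Exploring a cluster tests each undirected edge at most once, so its law is unchanged. The resulting network lies in $\mathcal G_\chi$. By (9) with $A=V$, its cluster $C'$ satisfies
$$\mathbb E(|C'|-j)_+\le\frac{\mathbb E|C'|}\chi\,\mathbb E(T_0-j)_+\le\mathbb E(T_0-j)_+\qquad(j\ge0).$$
Exhaust the graph and use monotone convergence. Since $\mathbb E|C|=\mathbb ET_0$, we obtain $|C|\le_{\rm cx}T_0$.

Let $M_h$ be the moment generating function at $s\ge0$ of $\sum_{j<h}Z_j$. Then $M_0=1$ and $M_{h+1}=e^{s+r(M_h-1)}$. Induction and monotone convergence show that
$$M\ge1\ \text{ and }\ e^{s+r(M-1)}\le M\quad\Longrightarrow\quad\mathbb Ee^{sT_0}\le M.\tag{12}$$
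Take $M=1/r$ and $s=I=r-1-\log r$. Markov's inequality gives the tail bound.

Finally, $\nu_0=\delta_1*\mathrm{CP}(r\nu_0)$ shows that the $j$th cumulant of $T_0$ equals $r\,\mathbb ET_0^j$ for $j\ge2$. Solving for $j=2,3$ gives $\mathbb ET_0^2=\chi^3$ and $\mathbb ET_0^3=3\chi^5-2\chi^4$. $\square$

### C.6 Proof of Theorem 4.4

The second and third inequalities in (3) are Theorem 4.1 and Jensen's inequality. For the first, the function $u\mapsto f(t+u)$ on $[0,\infty)$ is a nonnegative combination of $1$, $u$, and the functions $\min(u,\ell)$ for integers $\ell\ge1$. Only the last need an argument.

Write $\Pi_\mu$ as a sum of $\ell$ independent copies of $\Pi_{\mu/\ell}$. The number of nonzero summands is at most $\min(\Pi_\mu,\ell)$. Therefore
$$\mathbb E\min(\Pi_\mu,\ell)\ge\ell\bigl(1-e^{-\lambda\mu/\ell}\bigr)\ge\gamma\min(\mu,\ell),$$
where the last step uses the concavity and monotonicity of $y\mapsto1-e^{-\lambda y}$. This proves (3).

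Summing (3) over nodes and signs, with $t=|N_i^\pm\cap S|$, gives (4) and the bound for beneficial models. For optimality, use Theorem 4.2(a) with $\mu=1$. Add one isolated node with source set $A$ and response $\min(k,1)$ in either channel, and set all other outcomes to zero. That channel has surrogate value $1$, while its true value tends to $\gamma$.

For (5), put $g(y)=(1-e^{-y})^{-1}-1/y$. The inequalities $0\le\coth z-1/z\le z/3$ for $z>0$ give
$$\tfrac12\le g(y)\le\tfrac12+\tfrac y{12}.\tag{13}$$
The recursion (1) reads $1/s_{k+1}=1/(rs_k)+g(rs_k)$. It implies $s_k\le2/(k+2)$ and
$$\frac{r^k}{s_k}=1+\sum_{j=0}^{k-1}r^{j+1}g(rs_j).\tag{14}$$
Letting $k\to\infty$ and using $\sum_{j\ge1}r^j=\chi-1$ gives
$$0\le\frac1{\chi\lambda}-\frac{\chi+1}2\le\frac16\sum_{j\ge0}\frac{r^{j+2}}{j+2}\le\frac{\log\chi}6,$$
which is (5). $\square$

### C.7 Proof of Corollary 4.5

By Lemma C.3(a), $\operatorname{Var}\Pi_\mu=(2\chi^2-\chi)\mu$. The two moment bounds and their optimality follow from (2).

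Fix $0<s<1/(2\chi^2)$, and put $w=\sqrt{1-2\chi^2s}$ and $u=(1-w)/\chi$. Then
$$s+ru=u-u^2/2\le\log(1+u).$$
Let $u_k=\mathbb Ee^{sT_k}-1$. By (12), $u_0\le u$. Also $u_{k+1}=e^{ru_k}-1$, and (13) gives $1/(e^y-1)\ge1/y-1/2$. Iterating,
$$\frac{r^k}{u_k}\ge\frac1u-\frac12\sum_{j=1}^kr^j\ge\frac1u-\frac\chi2=\frac{\chi(1+w)}{2(1-w)}.$$
Since $8w^2\le(1+w)^2(1+w^2)$, this yields
$$\frac{u_k}{\chi r^k}\le\frac{4s}{(1+w)^2}\le\frac{s(1+w^2)}{2w^2}=s+\frac{\chi^2s^2}{1-2\chi^2s}.$$
By Fatou's lemma, the same bound holds for $\sum_n(e^{sn}-1)\Lambda(\{n\})$. Theorem 4.1 now gives
$$\log\mathbb Ee^{s(U-\mu)}\le\frac{\mu\chi^2s^2}{1-2\chi^2s}.$$
For the lower tail, Theorem 4.1 and $e^{-y}-1+y\le y^2/2$ give $\log\mathbb Ee^{-s(U-\mu)}\le\mu\chi^2s^2$.

If $\log\mathbb Ee^{sX}\le vs^2/(2(1-cs))$ for $0<s<1/c$, then $\mathbb P(X>\sqrt{2vt}+ct)\le e^{-t}$ (Boucheron et al., 2013, Section 2.4). Apply this to $X=\pm R(\widehat\mu-\mu)$ with $v=2R\chi^2\mu$ and $c=2\chi^2$. $\square$

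### C.8 Proof of Theorem 4.6

(a) By Theorem 4.4,
$$F(\widehat S)\ge\gamma\widetilde F(\widehat S)\ge\beta\gamma\max\widetilde F\ge\beta\gamma\max F.$$
For fixed live edges, activation indicators and exposure counts are coverage functions of $S$. Averaging, and composing with a nondecreasing concave function, both preserve monotone submodularity. Hence $F$ and $\widetilde F$ are monotone and submodular, and both vanish at $\varnothing$. Greedy selection achieves $1-1/e$ for such functions under a cardinality constraint (Nemhauser et al., 1978).

(b) The lower bound is (a). For the upper bound, fix $\delta>0$. Appendix C.4 provides a network in $\mathcal G_\chi$ with a set $S_0$ of $N$ seeds such that $\mathbb EU=1$ and $\mathbb P(U>0)\le\gamma+\delta$. Add an isolated node with source set $A$ and response $\min(k,1)$. Give each node of $S_0$ the coefficient $\delta/N$, set all other coefficients and responses to zero, and take $K=N$.

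The nodes of $S_0$ have no incoming edges, so
$$\widetilde F(S)\le1+\delta|S\cap S_0|/N,\qquad \widetilde F(S_0)=1+\delta.$$
Thus $S_0$ is the unique maximizer of $\widetilde F$. Its welfare is at most $\gamma+2\delta$, whereas seeding any node of $A$ gives welfare at least $1$. Let $\delta\to0$.

(c) Let $k$ be the largest integer with $\chi r^k>1$. In $\mathcal T_N$, let $A$ be the set of nodes of depth at least $k$. For large $N$, the root produces expected exposure $m_{k,N}>1$. Add the same isolated node as in (b), and give the root the coefficient $\delta$, with all other outcomes zero.

For $K=1$, the root uniquely maximizes $\widetilde F$. Its welfare tends to $s_k+\delta$ as $N\to\infty$, while the optimum is at least $1$. Since $\chi r^{k+1}\le1$, (13) and (14) give
$$\frac{r^k}{s_k}\ge1+\frac{\chi-1-\chi r^{k+1}}2\ge\frac\chi2,\qquad r^k\le\frac1{\chi-1}.$$
Hence $s_k\le2/(\chi(\chi-1))$. Let $\delta\to0$. $\square$
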